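# Method of Successive Approximations with Discontinuous Minimizers: Contractivity and Convergence under Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Method of Successive Approximations (MSA) is known to contract when the minimizer of the Hamiltonian is unique and Lipschitz and, in addition, the horizon is short or the dissipation is strong. This excludes switching and bang-bang problems. We show that noise can replace these hypotheses. We consider uniformly elliptic diffusions with regular coefficients, controlled through a bounded term in the drift.

First, we prove that the feedback form of MSA reaches the globally optimal cost faster than any geometric sequence. This holds for every horizon, compact action set and initial feedback, without convexity or damping. For additive noise and a drift that is linear plus bounded, the error after $i$ steps is $O((CT/i)^{i/2})$, with constants that do not depend explicitly on the dimension.

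Second, we prove that the open-loop form, with additive noise, converges geometrically in two cases. One is linear dynamics with strongly convex state costs and any compact action set, when the noise dominates the control. The other is nonlinear dynamics with finitely many actions and transversal switching, on a short horizon. Examples show that the open-loop form needs such restrictions.

## I. Introduction

In many control problems the actions form a finite set, or the optimal action jumps between extreme values. MSA [3] suits these problems because it never differentiates with respect to the action. It solves the state equation, solves the adjoint equation, minimizes the Hamiltonian, and repeats. For this reason it has been used to train neural networks with discrete weights [4].

The contraction theory of MSA does not reach such problems. Taoufik and Missaoui [1], extending the deterministic analysis of Smith and Bullo [2], proved that MSA contracts when the horizon $T$ is small or the dissipation rate $\mu$ is large. They assume that the minimizer of the Hamiltonian is unique and Lipschitz in the state and the adjoint variable. With finitely many actions, this forces it to depend on neither.

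Other works modify the iteration by penalties or partial updates [5]–[8]. They obtain stationarity in general, and global optimality under convexity. A second line of work updates a feedback law instead of a control process. This is the form regarded as practical in [6], and it is closely related to adjoint matching [11], [12]. For feedback iterations of this type, [9] and [10] prove geometric convergence for Lipschitz updates, under smallness or monotonicity conditions.

We study MSA with no penalty and no step size, and we assume neither uniqueness nor continuity of the minimizer. The price is nondegenerate noise, which [1] does not need. Under Assumption II.1 below, our contributions are as follows.

1. **Feedback MSA converges to the global optimum** (Theorem V.2). No convexity, dissipativity or short horizon is required. The error is $O((C/i)^{i/(n+2)})$ in dimension $n$. For additive noise and a linear plus bounded drift, it is $O((CT/i)^{i/2})$, with no explicit dependence on $n$.
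2. **The algorithm of [1] converges for two classes of problems with discontinuous minimizers** (Theorem VI.5). The noise is additive, and the problem is either linear-convex or has finitely many actions and transversal switching. The condition is that $K\sqrt\ell/\nu$ be small. Here $K$ bounds the controlled drift, $\nu$ is the noise level, and $\ell=\min(T,1/\mu)$ for $\mu>0$.
3. **These statements have the right order** (Section VII). The feedback error can be as large as $(c/i)^i$, and the open-loop iteration can fail as soon as $K\sqrt\ell/\nu>1$.

Feedback MSA differs from policy iteration, whose convergence is studied in [13]. The adjoint equation omits the derivative of the feedback, so its solution is in general not the gradient of the current cost. The error equation then contains the difference of two minimizers, which need not be small. We show that this term is an exact gradient up to terms linear in the error, and we integrate it by parts.

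Several ingredients are borrowed. The envelope identity is used at fixed points in [11], and exponential weights in time are used in [13]. For the open-loop form, we follow the stability estimates of [1] and the principle that noise makes a discontinuous function Lipschitz on average [14]. Growth conditions play a similar role in deterministic bang-bang problems [15].

## II. Preliminaries

### A. Notations

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the induced norm, and $\langle x\rangle=(1+|x|^2)^{1/2}$. For a vector field, $(Dy)_{jk}=\partial_{x_k}y_j$. For a scalar function, $D$ is the gradient in $x$, read as a row when it multiplies from the left. We set $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The constants $c,C>0$ may change from line to line. They never depend on the control or the iteration.

### B. Stochastic optimal control problem

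Let $W$ be an $n$-dimensional Brownian motion with its augmented filtration, and let $A$ be a compact metric space. A control is a progressively measurable $A$-valued process $\alpha$. The state and the cost are
$$dX_t=b(t,X_t,\alpha_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^n,\tag{1}$$
$$J(\alpha)=\mathbb E\Big[\int_0^T\varphi(t,X_t,\alpha_t)\,dt+\psi(X_T)\Big],\qquad J^*=\inf_\alpha J(\alpha).$$

**Assumption II.1.** We have $b(t,x,a)=b_0(t,x)+\beta(t,x,a)$, and:

1. $b_0$ and $\sigma$ are continuous, with bounded continuous first and second derivatives in $x$. Moreover $\sigma$ is bounded and $\sigma\sigma^T\ge\nu^2I$ for some $\nu>0$.
2. $\beta,\varphi,D_x\beta,D_x\varphi$ are continuous, and for some $K,L>0$,
$$|\beta|\le K,\qquad \|D_xb_0\|_{\rm op}+\|D_x\beta\|_{\rm op}\le L,\qquad |D_x\varphi|\le C\langle x\rangle .$$
3. $D\psi$ exists and is Lipschitz.

This assumption is in force throughout. We speak of the **Gaussian case** when $b_0(t,x)=Bx$ and $\sigma=\nu I$. In that case $\beta$, $\varphi$ and $\psi$ may still be nonlinear and nonconvex.

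The Hamiltonian is $H=y\cdot b+\operatorname{Tr}(\sigma^Tz)+\varphi$, and the adjoint equation is
$$dY_t=-D_xH(t,X_t,Y_t,Z_t,\alpha_t)\,dt+Z_t\,dW_t,\qquad Y_T=D\psi(X_T).\tag{2}$$
Minimizing $H$ in $a$ is the same as minimizing $\tilde H$, where
$$\tilde H(t,x,y,a)=y\cdot\beta(t,x,a)+\varphi(t,x,a),\qquad H_*(t,x,y)=\min_{a\in A}\tilde H(t,x,y,a).$$
Both $\tilde H$ and $H_*$ are $K$-Lipschitz in $y$.

### C. Some tools

Let $\bar X$ solve (1) with $\beta=0$. Denote its generator by $\mathcal L$ and its transition operators by $P_{t,s}$. We use three known results.

**Theorem II.2 (Gradient bounds [17]).** For $s>t$ the transition law of $\bar X$ has a density. If $p\ge0$ and $F$ is Borel with $|F|\le\langle x\rangle^p$, then $P_{t,s}F$ is $C^1$ and
$$|P_{t,s}F|+\sqrt{s-t}\,|DP_{t,s}F|\le C\,(P_{t,s}|F|^2)^{1/2}\le C\langle x\rangle^p.\tag{3}$$
If $g$ is locally Lipschitz with $|Dg|\le\langle x\rangle^p$, then $|DP_{t,s}g|\le C\langle x\rangle^p$.

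For such $g$, and Borel $F(t,x)$ of polynomial growth, we say that $w$ *solves*
$$(\partial_t+\mathcal L)w+F=0,\qquad w(T)=g,\tag{4}$$
if $w(t)=P_{t,T}g+\int_t^TP_{t,s}F(s)\,ds$. Along any controlled state, from any starting point, we then have
$$dw(t,X_t)=\big(Dw\,\beta(t,X_t,\alpha_t)-F\big)dt+Dw\,\sigma\,dW_t .\tag{5}$$
For $\bar X$ and smooth data, this is Itô's formula. Mollification and (3) extend it to the stated data, and Girsanov's theorem adds the bounded drift $\beta$.

A *feedback* is a Borel map $\pi:[0,T)\times\mathbb R^n\to A$. We write $\beta^\pi(t,x)=\beta(t,x,\pi(t,x))$.

**Theorem II.3 (Feedback controls [18], [19]).** For every feedback, equation (1) with $\alpha_t=\pi(t,X_t)$ has a unique strong solution, which is strong Markov.

In the Gaussian case, suppose that $\ell,\theta>0$ satisfy $\ell\|B\|_{\rm op}\le1/\theta$ and $K\sqrt\ell\le\nu$. For $0<s-t\le\ell$, put $\gamma=\nu\sqrt{s-t}$ and $z=|x'-e^{B(s-t)}x|/\gamma$. The transition density satisfies
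$$c\gamma^{-n}e^{-Cz^2}\le p(t,x;s,x')\le C\gamma^{-n}e^{-cz^2},\tag{6}$$
with constants depending only on $n$ and $\theta$.

The bounds (6) are Aronson's, applied to $e^{-B(s-t)}X_s$ after rescaling. We write $J(\pi)$ for the cost of a feedback.

**Theorem II.4 (Gaussian divergence [20, Sec. 1.3]).** Let $w$ be a $C^1$ vector field and $G$ a locally Lipschitz function, both of polynomial growth together with their derivatives. For $\Sigma>0$, put $\delta w=w\cdot\Sigma^{-1}(x-m)-\operatorname{div}w$. Under the law $\mathcal N(m,\Sigma)$,
$$\mathbb E[w\cdot DG]=\mathbb E[G\,\delta w],\qquad \mathbb E[(\delta w)^2]=\mathbb E\big[w\cdot\Sigma^{-1}w+\operatorname{Tr}(Dw\,Dw)\big].$$

### D. The method of successive approximations

We say that a feedback $\pi$ *minimizes for* a field $y$ if $\pi(t,x)\in\arg\min_a\tilde H(t,x,y(t,x),a)$ for all $(t,x)$. Such feedbacks exist by measurable selection. Ties may be broken in any measurable way in both algorithms below.

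> **Open-loop MSA** (the algorithm of [1]). Choose a control $\alpha^0$. For $i=0,1,\dots$:
> 1. Find the state $X^i$ of $\alpha^i$.
> 2. Find its adjoint process $(Y^i,Z^i)$.
> 3. Choose $\alpha^{i+1}_t\in\arg\min_a\tilde H(t,X^i_t,Y^i_t,a)$.

> **Feedback MSA.** Choose a feedback $\pi^0$. For $i=0,1,\dots$:
> 1. Find the state $X^i$ of $\pi^i$.
> 2. Find its adjoint process in the form $Y^i_t=y^i(t,X^i_t)$, with $y^i$ the field of Lemma III.1.
> 3. Choose $\pi^{i+1}$ that minimizes for $y^i$.

The first algorithm evaluates the new decision rule along the old state. The second evaluates it along the new state.

## III. Boundedness of the adjoint field

Let $\mathcal Y$ be the space of Borel fields $y:[0,T)\times\mathbb R^n\to\mathbb R^n$ that are $C^1$ in $x$ and for which
$$[y]_\lambda=\sup_{t,x}e^{-\lambda(T-t)}\frac{|y(t,x)|+|Dy(t,x)|}{\langle x\rangle}<\infty .$$
These norms are equivalent and complete. With $\sigma^j$ the columns of $\sigma$, put
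$$\mathcal My=(D_xb_0)^Ty+\sum_j(D_x\sigma^j)^T\,Dy\,\sigma^j .$$

**Lemma III.1.** For every feedback $\pi$ there is a unique $y^\pi\in\mathcal Y$ solving
$$(\partial_t+\mathcal L+\mathcal M)y+Dy\,\beta^\pi+D_x\tilde H(t,x,y,\pi)=0,\qquad y(T)=D\psi .\tag{7}$$
It satisfies $|y^\pi|+|Dy^\pi|\le C\langle x\rangle$, uniformly in $\pi$. The adjoint process of $\pi$ is $Y_t=y^\pi(t,X_t)$, $Z_t=(Dy^\pi\sigma)(t,X_t)$.

**Proof.** Equation (7) has the form (4), with $F$ affine in $(y,Dy)$. Its coefficients are bounded and its free term grows linearly. By (3), the associated integral map has Lipschitz constant at most
$$C\int_0^\infty e^{-\lambda r}r^{-1/2}dr=C\lambda^{-1/2}$$
for $[\cdot]_\lambda$. For large $\lambda$ this gives existence, uniqueness and the bound. Formula (5) then gives (2). ∎

In (7), $D_x\tilde H$ is the partial derivative with $y$ and $a$ frozen. The next identity relates it to a total derivative.

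**Lemma III.2.** Let $y(t,\cdot)$ be locally Lipschitz, and let $\pi$ minimize for $y$. For every $t$ and almost every $x$,
$$D\big[H_*(t,x,y(t,x))\big]=D_x\tilde H(t,x,y,\pi)+(Dy)^T\beta^\pi .\tag{8}$$

**Proof.** By Rademacher's theorem, both $y(t,\cdot)$ and $H_*(t,\cdot,y(t,\cdot))$ are differentiable at almost every $x$. Fix such a point and put $a=\pi(t,x)$. The function
$$x'\mapsto\tilde H(t,x',y(t,x'),a)-H_*(t,x',y(t,x'))$$
is nonnegative and vanishes at $x$. Hence its gradient vanishes there. ∎

**Theorem III.3.** There is a function $V$, with $u:=DV\in\mathcal Y$, such that
$$(\partial_t+\mathcal L+\mathcal M)u+D\big[H_*(t,x,u)\big]=0,\qquad u(T)=D\psi,\tag{9}$$
and, for every control $\alpha$,
$$J(\alpha)-J^*=\mathbb E\int_0^T\Big[\tilde H(t,X_t,u(t,X_t),\alpha_t)-H_*(t,X_t,u(t,X_t))\Big]dt .\tag{10}$$
Every feedback $\pi^*$ that minimizes for $u$ is optimal, and $y^{\pi^*}=u$.

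**Proof.** We first differentiate (4). Let $w$ solve (4) with $g=\psi$, where $F$ is locally Lipschitz in $x$ and $|DF|\le C\langle x\rangle$. As in Lemma III.1, there is $y\in\mathcal Y$ solving
$$(\partial_t+\mathcal L+\mathcal M)y+DF=0,\qquad y(T)=D\psi.$$
Start $\bar X$ at $(t,x)$, and let $\Phi_s$ be the derivative of $\bar X_s$ with respect to $x$. By (5) and the product rule, the drift of $\Phi_s^Ty(s,\bar X_s)$ is $-\Phi_s^TDF(s,\bar X_s)$. Therefore
$$y(t,x)=\mathbb E\Big[\Phi_T^TD\psi(\bar X_T)+\int_t^T\Phi_s^TDF(s,\bar X_s)\,ds\Big]=Dw(t,x).$$
Differentiation under the expectation is allowed because $\bar X_s$ has a density and the difference quotients have bounded moments.

Now set $u_0=0$. Let $V_{k+1}$ solve (4) with $F=H_*(t,x,u_k)$ and $g=\psi$, and put $u_{k+1}=DV_{k+1}$. The preceding step, (8) and (3) give
$$[u_{k+1}]_\lambda\le C+C\lambda^{-1/2}\big([u_k]_\lambda+[u_{k+1}]_\lambda\big).$$
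So $(u_k)$ is bounded in $\mathcal Y$.

Since $H_*$ is $K$-Lipschitz in $y$, (3) also shows that $u_k\mapsto u_{k+1}$ contracts in the norm $\sup e^{-\lambda(T-t)}|\cdot|/\langle x\rangle$ for large $\lambda$. The limit $u$ is locally Lipschitz, with $|Du|\le C\langle x\rangle$. It equals $DV$, where $V$ solves (4) with $F=H_*(t,x,u)$ and $g=\psi$. The first step now gives $u\in\mathcal Y$ and (9).

Applying (5) to $V$ gives (10) with $V(0,x_0)$ in place of $J^*$. The integrand is nonnegative, and it vanishes for $\pi^*$. Hence $V(0,x_0)=J^*=J(\pi^*)$. Finally, (8) turns (9) into (7) for $\pi^*$. ∎

## IV. Stability of the adjoint field

Subtracting the equations (7) for $\pi$ and $\pi^*$ produces the term $Du\,(\beta^\pi-\beta^{\pi^*})$. It can be of order one even when $\pi$ minimizes for a field very close to $u$. The following form of the error equation contains no difference of minimizers.

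**Lemma IV.1.** Let $y\in\mathcal Y$, and let $\pi$ minimize for $y$. Put
$$R=y-u,\qquad R'=y^\pi-u,\qquad G=H_*(t,x,y)-H_*(t,x,u).$$
Then $|G|\le K|R|$, $R'(T)=0$, and
$$(\partial_t+\mathcal L+\mathcal M)R'+\big(DR'-(DR)^T\big)\beta^\pi+D_x\beta(t,x,\pi)^T(R'-R)+DG=0.\tag{11}$$

**Proof.** The map $D_x\tilde H$ is affine in $y$. By (8), the last two terms of (7) are therefore equal, almost everywhere, to
$$\big(Dy^\pi-(Dy)^T\big)\beta^\pi+D_x\beta(t,x,\pi)^T(y^\pi-y)+D\big[H_*(t,x,y)\big].$$
Since $Du=D^2V$ is symmetric, $Dy^\pi-(Dy)^T=DR'-(DR)^T$. Subtracting (9) gives (11). ∎

We estimate (11) in a weighted space. In the Gaussian case, let $\rho_t$ be the law of $\bar X_t$ started from $x_0$. In the general case, let $\rho_t(dx)=\rho(x)\,dx$ with $\rho=\langle x\rangle^{-n-3}$. We write $(\cdot,\cdot)_t$ and $\|\cdot\|_t$ for the scalar product and norm of $L^2(\rho_t)$, with all functions evaluated at time $t$.

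**Lemma IV.2.** Let $w\in\mathcal Y$ solve (4), with $g$ Lipschitz and $|F|\le C\langle x\rangle$. Let $G$ be locally Lipschitz in $x$ with $|G|+|DG|\le C\langle x\rangle$. Then $t\mapsto\|w\|_t^2$ is absolutely continuous, and for almost every $t$,
$$-\frac{d}{dt}\|w\|_t^2+\nu^2\|Dw\|_t^2\le2(w,F)_t+c_1\|w\|_t^2,\tag{12}$$
$$|(w,DG)_t|\le c_2\|G\|_t\big((1+t^{-1/2})\|w\|_t+\|Dw\|_t\big).\tag{13}$$
The constants $c_1,c_2$ do not depend on $w,F,G$. In the Gaussian case, $c_1=0$ and $c_2$ depends only on $L$ and $\nu$.

**Proof.** By (5) and Itô's formula, $|w|^2$ solves (4) with source $2w\cdot F-|Dw\,\sigma|^2$.

*Gaussian case.* Taking the expectation of $|w(t,\bar X_t)|^2$ gives (12). The covariance $\Sigma_t$ of $\bar X_t$ is at least $\nu^2\int_0^te^{-2\|B\|_{\rm op}s}ds\,I$. Hence
$$\Sigma_t^{-1}\le\nu^{-2}\big(2\|B\|_{\rm op}+1/t\big)I.\tag{14}$$
Now (13) follows from Theorem II.4, the inequality $\operatorname{Tr}(Dw\,Dw)\le|Dw|^2$, and Cauchy–Schwarz.

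*General case.* If $z$ solves (4) with source $F_z$ and data of quadratic growth, then
$$\int z(t)\rho\,dx=\int z(T)\rho\,dx+\int_t^T\!\!\int\big(z\,\mathcal L^*\rho+F_z\,\rho\big)\,dx\,ds.$$
For smooth compactly supported data this is integration by parts, and it extends by dominated convergence. Assumption II.1 gives $|\mathcal L^*\rho|\le c_1\rho$. Taking $z=|w|^2$ proves (12). Finally,
$$(w,DG)_t=-(G,\operatorname{div}w+w\cdot D\log\rho)_t,$$
and $|D\log\rho|\le n+3$. This proves (13). ∎

## V. Contractivity of feedback MSA

### A. Contraction toward the optimal adjoint field

For $\lambda\ge1$ and $R\in\mathcal Y$, define
$$N_\lambda(R)^2=\sup_{t<T}e^{2\lambda t}\|R\|_t^2+\int_0^Te^{2\lambda t}\big(\lambda\|R\|_t^2+\|DR\|_t^2\big)dt<\infty .$$

**Theorem V.1.** There is $\lambda_0\ge1$ such that, whenever $y\in\mathcal Y$, $\pi$ minimizes for $y$, and $\lambda\ge\lambda_0$,
$$N_\lambda(y^\pi-u)\le\sqrt{\lambda_0/\lambda}\;N_\lambda(y-u).$$
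In the Gaussian case, $\lambda_0$ depends only on $K$, $L$ and $\nu$.

**Proof.** We use the notation of Lemma IV.1. Apply (12) to (11). Estimate the term $DG$ by (13) and the bound $|G|\le K|R|$. This gives
$$\begin{aligned}
-\frac d{dt}\|R'\|_t^2+\nu^2\|DR'\|_t^2\le{}&C\|R'\|_t\big(\|R'\|_t+\|DR'\|_t+\|R\|_t+\|DR\|_t\big)\\
&+C\|R\|_t\|DR'\|_t+Ct^{-1/2}\|R\|_t\|R'\|_t .
\end{aligned}\tag{15}$$
In the Gaussian case, $C$ depends only on $K,L,\nu$.

Write $N=N_\lambda(R)$ and $N'=N_\lambda(R')$. Multiply (15) by $e^{2\lambda t}$ and integrate over $[s,T]$. Since $R'(T)=0$, the left side becomes
$$e^{2\lambda s}\|R'\|_s^2+\int_s^Te^{2\lambda t}\big(2\lambda\|R'\|_t^2+\nu^2\|DR'\|_t^2\big)dt .$$

Every product on the right of (15) has a factor without a derivative, and that factor gains $\lambda^{-1/2}$ under Cauchy–Schwarz. So all terms except the last contribute at most $C\lambda^{-1/2}N'(N+N')$. For the last term, split the integral at $t=1/\lambda$:
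$$\int_0^Te^{2\lambda t}t^{-1/2}\|R\|_t\|R'\|_t\,dt\le NN'\int_0^{1/\lambda}t^{-1/2}dt+\lambda^{1/2}\,\frac{NN'}{\lambda}=3\lambda^{-1/2}NN'.$$

Taking the supremum over $s$, we obtain
$$N'^2\le C_*\lambda^{-1/2}N'(N+N')$$
for some $C_*\ge1$. The claim follows with $\lambda_0=4C_*^2$. ∎

### B. The convergence of feedback MSA

Put
$$\Gamma^2=\|D\psi\|_T^2+\int_0^T\big\|\sup_a|D_x\varphi(\cdot,\cdot,a)|\,\big\|_t^2\,dt .$$
In the Gaussian case with bounded cost gradients, as in [1], we have $\Gamma^2\le\sup|D\psi|^2+T\sup|D_x\varphi|^2$.

**Theorem V.2.** Let Assumption II.1 hold. For every $T>0$, every initial feedback, every choice of minimizers and all $i\ge1$, feedback MSA satisfies
$$J(\pi^{i+1})-J^*+\sup_{t,x}\frac{|y^i(t,x)-DV(t,x)|}{\langle x\rangle^2}\le C\Big(\frac Ci\Big)^{i/(n+2)}.\tag{16}$$
In the Gaussian case,
$$J(\pi^{i+1})-J^*+\sup_t\|y^i-DV\|_t\le C_0\,\Gamma\,\Big(\frac{8\lambda_0T}{i}\Big)^{i/2},\tag{17}$$
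where $\lambda_0$ depends only on $K,L,\nu$, and $C_0$ only on $K,L,\nu,T$.

**Proof.** Put $R^i=y^i-u$. Both $y^0$ and $u$ solve (4) with a source bounded by $C(|w|+|Dw|)+\sup_a|D_x\varphi|$, where $w$ denotes the solution. By (12), Young's inequality and Gronwall's lemma, $N_1(R^0)\le C\Gamma$.

Theorem V.1 gives, for every $\lambda\ge\lambda_0$,
$$\sup_t\|R^i\|_t\le(\lambda_0/\lambda)^{i/2}N_\lambda(R^0)\le(\lambda_0/\lambda)^{i/2}\sqrt\lambda\,e^{\lambda T}N_1(R^0).$$
The algorithm does not involve $\lambda$, so we may take $\lambda=\lambda_0+i/T$. Since $e<\sqrt8$,
$$\sup_t\|R^i\|_t\le C\Gamma\,(8\lambda_0T/i)^{i/2}.\tag{18}$$

The feedback $\pi^{i+1}$ minimizes for $y^i$, and $\tilde H-H_*$ is $2K$-Lipschitz in $y$. So (10) yields
$$J(\pi^{i+1})-J^*\le2K\,\mathbb E\int_0^T|R^i(t,X_t^{i+1})|\,dt.\tag{19}$$

In the Gaussian case, Girsanov's theorem shows that the law of $X^{i+1}$ has a density with respect to that of $\bar X$, with second moment at most $e^{K^2T/\nu^2}$. By Cauchy–Schwarz, (19) is at most $2KTe^{K^2T/(2\nu^2)}\sup_t\|R^i\|_t$. Together with (18), this proves (17).

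For (16), use the weight $\langle x\rangle^{-n-3}$. Fix $(t,x)$ and write $|R^i(t,x)|=m\langle x\rangle$. By Lemma III.1, $m\le C$, and $|R^i(t,\cdot)|\ge m\langle x\rangle/2$ on a ball of radius $cm\le1$ around $x$. Hence
$$\|R^i\|_t^2\ge c\,m^{n+2}\langle x\rangle^{-n-1},\qquad\text{so}\qquad |R^i(t,x)|\le C\langle x\rangle^2\|R^i\|_t^{2/(n+2)}.$$
The second moments of the state are bounded uniformly over controls. Thus (18) and (19) give (16). ∎

**Remark V.3 (Inexact adjoint fields).** Suppose that $\pi^{i+1}$ minimizes for an approximation $\hat y^i\in\mathcal Y$ with $N_{4\lambda_0}(\hat y^i-y^i)\le\varepsilon$. Theorem V.1 applies to every field in $\mathcal Y$, so
$$N_{4\lambda_0}(\hat y^i-u)\le2^{-i}N_{4\lambda_0}(y^0-u)+2\varepsilon .$$

## VI. Contractivity of open-loop MSA

We return to the algorithm of [1]. This section needs additional assumptions.

**Assumption VI.1.** We are in the Gaussian case, and for some $\mu\ge-1/T$,
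$$(x-\bar x)\cdot\big(b(t,x,a)-b(t,\bar x,a)\big)\le-\mu|x-\bar x|^2 .$$
Put $\ell=T$ if $\mu T\le1$, and $\ell=1/\mu$ otherwise. For some $\theta\in(0,1]$, one of the following holds.

**(C) Linear-convex problem, arbitrary action set.** We have $\beta=\beta(t,a)$ and $\varphi=f(t,x)+g(t,a)$, where $f$ and $\psi$ are $C^2$ in $x$. For some $\Lambda>0$,
$$\ell\|B\|_{\rm op}\le1/\theta,\qquad\theta\Lambda I\le D^2\psi\le\Lambda I,\qquad0\le\ell D^2f\le\Lambda I.$$
If $\ell<T$, we also require $\ell D^2f\ge\theta\Lambda I$.

**(F) Nonlinear problem, finite action set.** The set $A$ is finite, $B=0$, and $\ell=T\le1$. The maps $D_x\varphi$ and $D\psi$ are bounded. The maps $D_x\beta$, $D_x\varphi$ and $D^2\psi$ are Lipschitz in $x$. For all $a\ne a'$, the switching function
$$S_{aa'}(t,x)=\tilde H(t,x,D\psi(x),a)-\tilde H(t,x,D\psi(x),a')$$
satisfies the transversality condition $|S_{aa'}|+|DS_{aa'}|\ge\theta$.

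For $\mu>0$, the time $\ell$ is within a factor $2$ of the quantity $(1-e^{-\mu T})/\mu$ that governs the estimates of [1].

Fix an optimal feedback $\pi^*$ from Theorem III.3. Let $X^*$ and $\alpha^*$ be its state and control, so that $Y^*_t=u(t,X^*_t)$. Define
$$d_t(a)=|\beta(t,a)-\beta(t,\alpha^*_t)|\ \text{ in case (C)},\qquad d_t(a)=2K\,\mathbf 1_{\{a\ne\alpha_t^*\}}\ \text{ in case (F)}.$$
Cut $[0,T]$ into consecutive intervals $I_j$ of length $\ell$, the last possibly shorter. We measure the distance to the optimum by
$$\Delta(\alpha)=\max_j\Big\|\int_{I_j}d_t(\alpha_t)\,dt\Big\|_{L^2(\Omega)}.$$

### A. Stability of the state and adjoint processes

In case (F), the proof of Lemma III.1 also works in the space of bounded fields with bounded derivative. Thus $u$ and $Du$ are bounded, uniformly in $T\le1$. We can therefore choose $\Lambda$, independent of $T$, such that $D\psi$ is $\Lambda$-Lipschitz and
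$$|D_x\tilde H(t,x,Y^*_t,a)-D_x\tilde H(t,X^*_t,Y^*_t,\alpha_t^*)|\le\Lambda\big(|x-X^*_t|/\ell+d_t(a)\big).\tag{20}$$
In case (C), both properties hold with the given $\Lambda$.

**Lemma VI.2.** Let $\alpha$ be a control with state $X$ and adjoint process $Y$. Put $r_t=|X_t-X^*_t|+|Y_t-Y^*_t|/\Lambda$. Then, for every $j$,
$$\big\|\sup_{t\in I_j}r_t\big\|_{L^2}\le100\,\Delta(\alpha).$$

**Proof.** The noise cancels in $X-X^*$, so the one-sided Lipschitz condition gives
$$|X_t-X^*_t|\le\int_0^te^{-\mu(t-s)}d_s(\alpha_s)\,ds .$$
For $t\in I_j$ and $s\in I_k$ we have $e^{-\mu|t-s|}\le e^{1-|j-k|}$. Since $\sum_{k\ge0}e^{1-k}<5$, it follows that $\|\sup_{I_j}|X-X^*|\|_{L^2}\le5\Delta(\alpha)$.

The fundamental matrix of $D_xb(s,X_s,\alpha_s)$ between times $t$ and $s$ has norm at most $e^{-\mu(s-t)}$. Variation of constants in (2), together with (20), gives
$$\frac{|Y_t-Y_t^*|}\Lambda\le\mathbb E_t\Big[e^{-\mu(T-t)}|X_T-X^*_T|+\int_t^Te^{-\mu(s-t)}\Big(\frac{|X_s-X^*_s|}\ell+d_s(\alpha_s)\Big)ds\Big].$$
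For all $t\in I_j$, the bracket is dominated by a single random variable of $L^2$ norm at most $(5e+30)\Delta(\alpha)$. Doob's inequality concludes the proof. ∎

### B. The Lipschitz continuity of the minimizer on average

Call $\omega$ a *modulus* if, for each $r>0$, $\omega(r)$ is a nonnegative progressive process with the following property. Whenever $a$ minimizes $\tilde H(t,x,y,\cdot)$ at a point with $|x-X^*_t|\le r$ and $|y-Y^*_t|\le\Lambda r$, we have $d_t(a)\le\omega_t(r)$.

In the next lemma and in Theorem VI.5, *structural constants* depend only on $n$ and $\theta$ in case (C). In case (F) they may also depend on $\nu$, the size of $A$, and the bounds and Lipschitz constants of the data, but not on $T$.

**Lemma VI.3.** There are structural constants $c,C$ with the following property. If $K\sqrt\ell/\nu\le c$, there is a modulus such that, for all stopping times $\tau\le T$ and all $r>0$,
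$$\mathbb E_\tau\int_\tau^{(\tau+\ell)\wedge T}\omega_s(r)\,ds\le\kappa r,\qquad\kappa=CK\sqrt\ell/\nu .\tag{21}$$

**Proof.** *Case (C).* We first show that $Y^*$ inherits the noise of $X^*$. By (7) and variation of constants, $Du=U+\mathcal K(Du)$, where
$$U(t)=e^{B^T(T-t)}(P_{t,T}D^2\psi)e^{B(T-t)}+\int_t^Te^{B^T(s-t)}(P_{t,s}D^2f)e^{B(s-t)}ds,$$
$$\mathcal K(Q)(t)=D\int_t^Te^{B^T(s-t)}P_{t,s}\big(Q\beta^{\pi^*}\big)\,ds .$$
We have $\theta e^{-2/\theta}\Lambda I\le U\le C\Lambda I$. The lower bound comes from the terminal term if $T-t\le\ell$, and from the integral over $[t,t+\ell]$ otherwise.

Differentiate the Gaussian kernel and use (14). On bounded matrix fields, $\mathcal K$ has norm at most
$$\frac K\nu\int_0^Te^{-2\mu s}\Big(\frac2{\theta\ell}+\frac1s\Big)^{1/2}ds\le\frac{CK\sqrt\ell}\nu .$$
Also $\mathcal K^k(Du)\to0$ pointwise, by the weighted estimate in Lemma III.1. Thus $Du=\sum_{k\ge0}\mathcal K^k(U)$, and for small $K\sqrt\ell/\nu$,
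$$c\Lambda I\le Du\le C\Lambda I .$$
So $u(s,\cdot)$ is a bi-Lipschitz diffeomorphism. By (6), for $\tau<s\le\tau+\ell$ the conditional density of $Y_s^*$ given $\mathcal F_\tau$ is at most
$$C(\Lambda\gamma)^{-n}\exp\big(-c|y-y_0|^2/(\Lambda\gamma)^2\big),\qquad\gamma=\nu\sqrt{s-\tau},\tag{22}$$
where $y_0$ is $\mathcal F_\tau$-measurable.

Fix $s$. The function $\eta(y)=\min_a[y\cdot\beta(s,a)+g(s,a)]$ is concave and $K$-Lipschitz. If $a$ is a minimizer at $y$, then $\beta(s,a)$ is a supergradient of $\eta$ at $y$. Put $\epsilon=2\sqrt n\,\Lambda r$ and
$$m(y)=\sum_{k=1}^n\big[2\eta(y)-\eta(y+\epsilon e_k)-\eta(y-\epsilon e_k)\big].$$
The function
$$z\mapsto\eta(Y^*_s)+\beta(s,\alpha_s^*)\cdot z-\eta(Y_s^*+z)$$
is convex and nonnegative. It is at most $m(Y_s^*)$ at the points $\pm\epsilon e_k$, and hence on their convex hull, which contains the ball of radius $2\Lambda r$. Its subgradients on the ball of radius $\Lambda r$ therefore have norm at most $m(Y^*_s)/(\Lambda r)$. This shows that $\omega_s(r)=m(Y^*_s)/(\Lambda r)$ is a modulus.

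Along a line parallel to $e_k$, the derivative of $\eta$ has total variation at most $2K$. So the $k$-th term of $m$ has integral at most $2K\epsilon^2$ on that line. By (22),
$$\mathbb E_\tau\,\omega_s(r)\le\frac{CK\epsilon^2}{\Lambda\gamma\cdot\Lambda r}=\frac{CKr}{\nu\sqrt{s-\tau}} .$$
Integrating in $s$ gives (21).

*Case (F).* The source in the equation (7) for $u$ is bounded. By (3) and the Lipschitz continuity of $D\psi$ and $D^2\psi$,
$$|u-D\psi|+|Du-D^2\psi|\le C\sqrt T .$$
Define $\hat S_{aa'}$ as $S_{aa'}$, with $u$ in place of $D\psi$. The two functions differ by at most $C\sqrt T$ in $C^1$.

Suppose that $a\neq\alpha^*_s$ is a minimizer at a point as in the definition of a modulus. The difference of the Hamiltonians of $a$ and $\alpha_s^*$ is nonpositive there and nonnegative at $(X^*_s,Y^*_s)$. Hence $|\hat S_{a\alpha^*_s}(s,X^*_s)|\le Cr$, and we may take
$$\omega_s(r)=2K\sum_{a\ne a'}\mathbf 1_{\{|\hat S_{aa'}(s,X^*_s)|\le Cr\}}.$$

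Tile $\mathbb R^n$ by cubes of a small structural side length. Let $T$ be small and $\epsilon\le\theta/4$. Suppose a cube meets $\{|\hat S_{aa'}(s,\cdot)|\le\epsilon\}$. By transversality and the Lipschitz continuity of $DS_{aa'}$, some partial derivative of $\hat S_{aa'}$ has absolute value at least $\theta/(4\sqrt n)$ throughout the cube. Within the cube, the set then meets each line in that direction in length at most $C\epsilon$.

Group the cubes by this direction and integrate (6) along lines. We get
$$\mathbb P\big(|\hat S_{aa'}(s,X^*_s)|\le\epsilon\mid\mathcal F_\tau\big)\le C\epsilon/\sqrt{s-\tau}.$$
For $\epsilon>\theta/4$ this bound is trivial. Integrating in $s$ gives (21). ∎

The error of an iterate is random and correlated with $X^*$, so (21) cannot be applied to it directly. The next lemma handles this by stopping times and Garsia's energy argument [16].

**Lemma VI.4.** Assume (21). Let $\alpha'$ be obtained from $\alpha$ by one step of open-loop MSA, and let $r_t$ be as in Lemma VI.2. Then
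$$\Big\|\int_{I_j}d_t(\alpha'_t)\,dt\Big\|_{L^2}\le8\kappa\,\big\|\sup_{t\in I_j}r_t\big\|_{L^2}.$$

**Proof.** Write $I_j=[t_-,t_+]$, $r^*=\sup_{I_j}r_t$, and $Q_t=\int_t^{t_+}d_s(\alpha'_s)\,ds$. We have $d_s(\alpha_s')\le\omega_s(2^k)$ whenever $r_s\le2^k$. Letting $k\to-\infty$ in (21) shows that the set $\{r_s=0\}$ contributes nothing to $Q_t$.

Fix $t\in I_j$. For $k\in\mathbb Z$, let $\tau_k=\inf\{s\ge t:r_s>2^{k-1}\}\wedge t_+$. Splitting according to $2^{k-1}<r_s\le2^k$ and applying (21) at $\tau_k$, we get
$$\mathbb E_tQ_t\le\sum_k\mathbb E_t\int_{\tau_k}^{t_+}\omega_s(2^k)\,ds\le\kappa\sum_k2^k\,\mathbb P(r^*>2^{k-1}\mid\mathcal F_t)\le4\kappa\,\mathbb E_tr^* .$$
Since $d_t(\alpha'_t)$ is adapted,
$$\mathbb E\,Q_{t_-}^2=2\,\mathbb E\int_{I_j}(\mathbb E_tQ_t)\,d_t(\alpha'_t)\,dt\le8\kappa\,\mathbb E[r^*Q_{t_-}].$$
The variable $Q_{t_-}$ is bounded, so Cauchy–Schwarz gives the claim. ∎

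### C. The convergence of open-loop MSA

**Theorem VI.5.** Let Assumptions II.1 and VI.1 hold. There is a structural constant $C_1$ such that, if
$$q:=C_1K\sqrt\ell/\nu<1,$$
then for every initial control and every choice of minimizers, open-loop MSA satisfies
$$\Delta(\alpha^i)\le q^i\Delta(\alpha^0).$$
Moreover, for a constant $C$ independent of $i$ and $\alpha^0$,
$$\sup_t\big(\|X^i_t-X^*_t\|_{L^2}+\|Y^i_t-Y^*_t\|_{L^2}\big)+J(\alpha^{i+1})-J^*\le Cq^i .$$

**Proof.** Take $C_1$ so large that $q<1$ implies the hypothesis of Lemma VI.3, and that $800\kappa\le q$. Lemmas VI.2 and VI.4 then give $\Delta(\alpha^{i+1})\le q\,\Delta(\alpha^i)$. Since $\Delta(\alpha^0)\le 2K\ell$, Lemma VI.2 gives the bounds on $X^i$ and $Y^i$.

The function $\tilde H-H_*$ vanishes at $(t,X^i_t,Y^i_t,\alpha_t^{i+1})$ and is Lipschitz in $y$. It does not depend on $x$ in case (C), and it is Lipschitz in $x$ for bounded $y$ in case (F). In both cases $u$ is Lipschitz in $x$. So the integrand of (10) for $\alpha^{i+1}$ is at most
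$$C\big(|X^{i+1}_t-X^*_t|+|X^i_t-X^*_t|+|Y^i_t-Y^*_t|\big).$$
This bounds the cost. ∎

## VII. Sharpness of the results

We first consider Beneš's problem [21]:
$$n=1,\quad A=[-1,1],\quad dX_t=\alpha_t\,dt+\nu\,dW_t,\quad x_0=0,\quad J=\tfrac12\mathbb E X_T^2 .\tag{23}$$
It belongs to class (C), with $K=1$ and $\ell=T$. Thus feedback MSA converges for every $T$, and open-loop MSA converges when $T/\nu^2$ is small.

**Theorem VII.1.** For problem (23):

1. If $T>\nu^2$, then open-loop MSA started from $\alpha^0\equiv1$ does not converge.
2. If $\nu=1$ and $T$ is small enough, then feedback MSA started from $\pi^0=-\operatorname{sign}(x-1)$ satisfies $J(\pi^i)-J^*\ge(c/i)^i$ for all $i\ge1$.

**Proof.** 1) Here $Y_t^\alpha=\mathbb E_tX_T^\alpha$. Consider the symmetric function
$$\mathcal E(\alpha,\alpha')=\mathbb E[X^\alpha_TX_T^{\alpha'}]=\nu\,\mathbb E[X^\alpha_TW_T]+\mathbb E\int_0^TY_t^\alpha\alpha'_t\,dt .$$
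One step of MSA from $\alpha$ minimizes it over $\alpha'$. Hence $\mathcal E(\alpha^i,\alpha^{i+1})$ is nonincreasing in $i$, and it is at most $\mathcal E(1,-1)=\nu^2T-T^2$. It follows that, for all $i$,
$$\mathbb E|X^{i+1}_T-X^i_T|^2\ge-4\,\mathcal E(\alpha^i,\alpha^{i+1})\ge4T(T-\nu^2)>0 .$$

2) For small $T$, the series argument of Lemma VI.3 gives $\frac12\le\partial_xy^\pi\le\frac32$ for every feedback $\pi$. By symmetry $u$ is odd, so $\pi^*=-\operatorname{sign}x$. Away from its switching point, $\pi^i=-\operatorname{sign}(x-z_i(t))$, where $z_0=1$ and $z_{i+1}(t)$ is the zero of $y^i(t,\cdot)$.

Let $X$ start at $(t,0)$ and follow $\pi^i$. Formula (5) gives
$$y^i(t,0)=\mathbb E\int_t^T\big[\partial_xu\,(\pi^i-\pi^*)\big](s,X_s)\,ds .$$
The difference $\pi^i-\pi^*$ equals $2\operatorname{sign}z_i$ between $0$ and $z_i$, and it vanishes almost everywhere else. By induction, each $z_i$ has a constant sign. The lower bound in (6) then gives, for some $k\in(0,1)$,
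$$|z_{i+1}(t)|\ge\tfrac23|y^i(t,0)|\ge k\int_t^T\min\Big(1,\frac{|z_i(s)|}{\sqrt{s-t}}\Big)ds .$$

Fix $i$ and put $\delta=T/(2i)$. Keeping only $s\in[t,t+\delta]$, induction on $j\le i$ gives
$$|z_j(t)|\ge\sqrt\delta\,(k\sqrt\delta)^j\qquad\text{for }t<T-j\delta.$$
So $|z_i|\ge(c/i)^{i/2}$ on $[0,T/2)$.

Between $0$ and $z_i(t)$, the integrand of (10) equals $2|u|\ge|x|$. For $t\in[T/4,T/2]$, the density of $X^i_t$ is bounded below on $[-1,1]$. Integrating gives the claim. ∎

Thus the exponent $i/2$ in (17) can be improved by at most a factor $2$. We do not determine the exact exponent.

**Remark VII.2.** Noise and a short horizon alone do not make open-loop MSA converge, so some condition such as (C) or (F) is needed. Take $n=1$ and
$$A=\{-1,1\}\times[0,2\pi],\qquad b=a_1,\qquad\sigma=\nu,\qquad\varphi=1-\cos(x-a_2),\qquad\psi=0.$$
Then $J^*=0$. Put $X^\pm_t=x_0\pm t+\nu W_t$ and $\alpha^\pm_t=(\pm1,\,X^\mp_t\bmod2\pi)$. The adjoint processes are $Y^\pm_t=\pm\int_t^T\sin2s\,ds$.

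For every $\nu>0$ and $0<T\le\pi/2$, open-loop MSA exchanges $\alpha^+$ and $\alpha^-$, and both have positive cost. By Theorem V.2, feedback MSA converges to the optimal cost on the same problem.
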